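# A Path-Free Additive Approximation of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport is widely used to compare probability distributions, and in many applications a small additive error is acceptable. Lahn, Mulchandani and Raghvendra [NeurIPS '19] showed that error $\delta$ can be achieved deterministically in $O(n^2C/\delta+nC^2/\delta^2)$ time, where $n$ is the number of nodes and $C$ is the largest cost. We give a short, self-contained proof of their theorem, in the stronger form $O(n^2C/\delta)$. The algorithm is a stripped-down form of the classical push-relabel method. It raises the price of an overloaded demand node, moves that node to the front of a list, and sweeps the list once. A single inequality controls both the error and the direction in which supply moves. The proof needs no rounding of supplies or demands, no residual graph, no shortest paths and no augmenting paths.

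## 1 Introduction

The transportation problem asks for the cheapest way to move one distribution of mass into another. Its input is a set $A$ of demand nodes with real demands $d_a\ge 0$, a set $B$ of supply nodes with real supplies $s_b\ge 0$, and a cost $c(a,b)\in[0,C]$ for each edge $(a,b)\in A\times B$. Write $n=|A|+|B|$ and $U=\sum_b s_b$, and assume $U\le\sum_a d_a$. A *maximum transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with
$$\sum_a\sigma(a,b)=s_b\quad(b\in B),\qquad \sum_b\sigma(a,b)\le d_a\quad(a\in A).$$
Its cost is $w(\sigma)=\sum_{a,b}\sigma(a,b)c(a,b)$. Let $\sigma^*$ be such a plan of least cost. Following [10], we call a maximum transport plan $\sigma$ *$\delta$-close* if $w(\sigma)\le w(\sigma^*)+U\delta$. Every maximum transport plan is $C$-close, so we assume $0<\delta\le C$. Arithmetic operations take unit time.

**Related work:** Lahn, Mulchandani and Raghvendra [10] compute a $\delta$-close plan deterministically in $O(n^2C/\delta+n(C/\delta)^2)$ time. They run one scale of the Gabow–Tarjan algorithm [7] on a rounded instance. Lahn, Raghvendra and Zhang [11] later gave a simpler algorithm based on push-relabel. It takes $O(n^2C/\delta)$ time for the assignment problem. For general supplies and demands, it rounds the masses, splits the nodes into unit copies and takes $O(n^2(C/\delta)^2)$ time, so it does not recover the bound of [10].

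The transportation auction of Bertsekas and Castañón [3] also rests on unit copies. Walsh and Dieci [14] prove termination and an error bound for an auction with real masses. Methods from continuous optimization [2, 5, 9, 13] lose logarithmic factors, and almost-linear-time minimum-cost flow [6] loses a factor $n^{o(1)}$. Table 1 lists the additive results.

*Table 1: Running times for a $\delta$-close plan. The notation $\tilde O$ hides logarithmic factors.*

| Algorithm | Time |
|---|---|
| Altschuler, Weed, Rigollet [2] | $\tilde O(n^2(C/\delta)^3)$ |
| Blanchet et al. [5]; Quanrud [13]; Jambulapati et al. [9] | $\tilde O(n^2C/\delta)$ |
| Lahn, Mulchandani, Raghvendra [10] | $O(n^2C/\delta+n(C/\delta)^2)$ |
| Lahn, Raghvendra, Zhang [11] | $O(n^2(C/\delta)^2)$ |
| This paper | $O(n^2C/\delta)$ |

**Our results and approach:** We prove the following statement, which contains the main theorem of [10]. The proof invokes no outside result.

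**Theorem 1.1.** *For arbitrary real supplies, demands and costs as above, a $\delta$-close transport plan can be computed deterministically in $O(n^2C/\delta)$ time.*

We first send each supply to its cheapest demand node, ignoring the demands. We then raise the prices of overloaded nodes until their excess has moved elsewhere. The demand nodes are kept in a list, with the most recently raised node first. Supply turns out to move only toward the back of this list, so one sweep suffices after each raise. There are $O(nC/\delta)$ raises, and each costs $O(n)$ amortized time, including its sweep.

**Comparison with Lahn–Mulchandani–Raghvendra:** Both proofs round the costs, bound the dual variables by the largest cost, and use a duality computation. The proof in [10] has four further parts:

1. It rounds the masses to integers, compares the two optima, and repairs the resulting plan.
2. It updates the dual weights by Dijkstra's algorithm in a capacitated residual graph, and checks feasibility case by case.
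3. It shows that a partial depth-first search leaves no admissible augmenting path, using an acyclicity argument from [7].
4. It bounds the total length of all augmenting paths. This step uses integrality and produces the term $n(C/\delta)^2$.

Here all four are replaced by inequality (F) below and two linear scans. Since we use a different algorithm, we make no claim about the particular implementation in [10] or its geometric speed-ups.

**Comparison with classical push-relabel:** The algorithmic ideas we use are old.

- Moving a relabeled node to the front of a list that is then swept comes from the minimum-cost flow algorithms of Bertsekas and Eckstein [4] and Goldberg and Tarjan [8]. So do scanning pointers and the counting of two kinds of pushes. These are the closest earlier works, and our algorithm is essentially one scale of their method, specialized to transportation.
- Pushing across two edges at once is a rule of Ahuja, Orlin, Stein and Tarjan [1].
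- Keeping prices on one side only is standard in auctions and in the Oliker–Prussner method; see [12]. Bounding the prices through a node of price zero is also standard for auctions, and it is the idea of [10, Lemma 2.2].
- A scan of (level, edge) pairs like the one in Lemma 2.3 appears in [15].

Our contribution is to observe that these ideas prove the theorem of [10] directly on real masses, and to shorten their analysis in this setting. Inequality (F) replaces the separate statements on approximate optimality, acyclicity and topological order that the general theory uses.

### 1.1 Scaling the costs

Only the costs are rounded. Let
$$K=\lfloor 2C/\delta\rfloor,\qquad \bar c(a,b)=\lfloor 2c(a,b)/\delta\rfloor\in\{0,\dots,K\},$$
and let $\bar w$ denote cost with respect to $\bar c$. It suffices to find a maximum transport plan $\sigma$ with
$$\bar w(\sigma)\le \bar w(\sigma^*)+U. \tag{1}$$
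Indeed, $\sigma$ has total mass $U$, so (1) gives
$$\tfrac2\delta\, w(\sigma)\le \bar w(\sigma)+U\le \bar w(\sigma^*)+2U\le \tfrac2\delta\, w(\sigma^*)+2U,$$
and $\sigma$ is $\delta$-close.

## 2 Algorithm for scaled costs

**Definitions and notations:** A *shipment* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with $\sum_a\sigma(a,b)=s_b$ for every $b$. The *excess* of $a\in A$ is $e(a)=\sum_b\sigma(a,b)-d_a$, and $a$ is *overloaded* if $e(a)>0$. A shipment with no overloaded node is a maximum transport plan.

Each $a\in A$ has an integer *price* $p(a)\ge0$. The current prices determine
$$q(a,b)=\bar c(a,b)+p(a),\qquad y(b)=\min_{a\in A}q(a,b).$$
The *favorite* $f(b)$ of $b$ is the node attaining this minimum, with ties going to the first node in a fixed numbering of $A$. An edge $(a,b)$ is *stale* if $\sigma(a,b)>0$ and $q(a,b)>y(b)$.

We also keep the nodes of $A$ in a list $L$, whose order changes over time. Let $[a\prec a']$ be $1$ if $a$ comes strictly before $a'$ in $L$, and $0$ otherwise. The algorithm maintains two conditions, for all $a,a'\in A$ and $b\in B$:
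$$\sigma(a,b)>0\ \Longrightarrow\ q(a,b)\le q(a',b)+[a\prec a'], \tag{F}$$
$$p(a)>0\ \Longrightarrow\ e(a)\ge0. \tag{C}$$
In words, (F) says that any better destination for supply sent to $a$ is better by only $1$, and lies behind $a$ in the list. The next lemma is the usual duality computation, which is written out in Supplement A.

**Lemma 2.1.** *A maximum transport plan that satisfies (F) and (C) satisfies (1).*

### 2.1 The algorithm

Start with all prices $0$ and with $L$ in any order. For every $b$, send the whole supply $s_b$ to $f(b)$. While some node is overloaded, execute a *phase* consisting of two steps.

**First step (raise):** Choose any overloaded node $v$. Increase $p(v)$ by $1$ and move $v$ to the front of $L$.

**Second step (sweep):** Visit the nodes of $L$ once, from front to back. While the visited node $a$ is overloaded and has a stale edge $(a,b)$, *push* the amount $\min\{e(a),\sigma(a,b)\}$ from the edge $(a,b)$ to the edge $(f(b),b)$.

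A push keeps $\sigma$ a shipment. It creates no stale edge, because $q(f(b),b)=y(b)$. It either empties a stale edge or makes $e(a)=0$, which ends the visit. Hence every sweep is finite.

**Invariants:** **(I1)** Conditions (F) and (C) always hold. **(I2)** At the start of each phase, no overloaded node has a stale edge.

*Proof.* Initially all prices are $0$ and no edge is stale, so both invariants hold. Condition (C) persists because only overloaded nodes are raised, and a push never removes more than the excess. Now assume (F) and (I2) at the start of a phase that raises $v$.

*The raise preserves (F).* Let $\sigma(a,b)>0$ and $a\ne a'$; the case $a=a'$ is trivial.

- If $a=v$, then (I2) gives $q(a,b)\le q(a',b)$ before the raise. Afterwards $q(a,b)$ is larger by $1$, and $[a\prec a']=1$.
- If $a'=v$, then $q(a',b)$ grows by $1$, and $[a\prec a']$ drops by at most $1$.
- Otherwise neither side of the inequality changes.

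*A push preserves (F).* The only edge that gains flow is $(f(b),b)$, and $q(f(b),b)\le q(a',b)$ for all $a'$.

*The sweep restores (I2).* A push from $(a,b)$ has $q(a,b)>q(f(b),b)$, so (F) forces $a\prec f(b)$. Thus a node receives nothing after its visit. When its visit ends, it is not overloaded or it has no stale edge. Prices are fixed during the sweep, so this is still true when the phase ends. ∎

**Correctness:** When the algorithm stops, no node is overloaded, so $\sigma$ is a maximum transport plan. By (I1) and Lemma 2.1 it satisfies (1), and it is therefore $\delta$-close.

**Efficiency:** We first count the phases and then bound the total work.

**Lemma 2.2.** *At all times $y(b)\le K$ for every $b\in B$. There are at most $(K+1)|A|$ phases.*

*Proof.* The bound on $y$ holds initially. Consider the start of a phase that raises $v$. The excesses sum to $U-\sum_a d_a\le0$ and $e(v)>0$, so some $a'\neq v$ has $e(a')<0$. By (C), $p(a')=0$, and this price does not change in the phase. Hence $y(b)\le\bar c(a',b)\le K$ for all $b$, both before and after the raise.

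Since $v$ is overloaded, $\sigma(v,b)>0$ for some $b$. By (I2) this edge is not stale, so before the raise
$$p(v)\le q(v,b)=y(b)\le K.$$
Each node is therefore raised at most $K+1$ times. ∎

**Lemma 2.3.** *The algorithm can be implemented in $O(n|A|(K+1))$ time.*

*Proof.* Store $\sigma$, $e$ and $p$ in arrays. Initialization takes $O(|A||B|)$ time. Choosing $v$, updating $L$ and walking along $L$ take $O(n)$ time per phase. It remains to account for favorites, stale edges and pushes.

*Favorites.* Order the pairs $(k,a)\in\{0,\dots,K\}\times A$ lexicographically, using the fixed numbering of $A$. Since $y(b)\le K$, the first pair with $q(a,b)\le k$ is $(y(b),f(b))$. Prices only rise, so a pair that fails this test fails forever. Each $b$ keeps a pointer into the order. After every raise, it advances the pointer until the test succeeds. This costs $O(1)$ per phase, plus $O((K+1)|A|)$ in total, for each $b$. With $y$ and $f$ at hand, a staleness test or a push takes $O(1)$ time.

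*Stale edges and pushes.* Pushes create no stale edges and $y(b)$ never decreases. So an edge $(a,b)$ can become stale only when $a$ is raised. Give each $a$ a stack of candidates, initially empty, and reset it to $B$ whenever $a$ is raised. During a visit to $a$, while $a$ is overloaded and its stack is nonempty, examine the top entry $b$:

- If $(a,b)$ is not stale, discard $b$.
- Otherwise perform the push, and discard $b$ if this empties the edge.

The stack always contains every $b$ for which $(a,b)$ is stale, so this implements the sweep. Each examination discards an entry or ends the visit. A phase creates $|B|$ entries and makes $|A|$ visits, so the number of examinations is at most $n$ times the number of phases.

By Lemma 2.2, all these costs sum to $O(n|A|(K+1))$. ∎

Since $|A|\le n$ and $K+1\le 3C/\delta$, the running time is $O(n^2C/\delta)$. This proves Theorem 1.1.

## 3 Extensions and Conclusion

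We have shown that raising one price at a time and sweeping a list gives a $\delta$-close plan in $O(n^2C/\delta)$ time. The argument does not use symmetry of the costs. The algorithm only adds, subtracts and compares masses, so integer supplies and demands give an integer plan.

When total supply equals total demand, we may exchange the two sides so that $|A|\le|B|$. Lemma 2.3 then gives $O(|A||B|\,C/\delta)$ time, which is linear in the size of the cost matrix whatever its shape.

Two questions remain.

- The algorithm of [10] runs in time near-linear in $n$ for several planar costs. Can the sweep be accelerated in the same way without complicating the proof?
- Can many raises and pushes be performed in parallel, as in [11], while keeping the total work $O(n^2C/\delta)$?

## References

[1] R. K. Ahuja, J. B. Orlin, C. Stein and R. E. Tarjan. Improved algorithms for bipartite network flow. *SIAM J. Comput.* 23, 1994.

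[2] J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NIPS*, 2017.

[3] D. P. Bertsekas and D. A. Castañón. The auction algorithm for the transportation problem. *Ann. Oper. Res.* 20, 1989.

[4] D. P. Bertsekas and J. Eckstein. Dual coordinate step methods for linear network flow problems. *Math. Programming* 42:203–243, 1988.

[5] J. Blanchet, A. Jambulapati, C. Kent and A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[7] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.* 18:1013–1036, 1989.

[8] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15, 1990.

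[9] A. Jambulapati, A. Sidford and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. *NeurIPS*, 2019.

[10] N. Lahn, D. Mulchandani and S. Raghvendra. A graph theoretic additive approximation of optimal transport. *NeurIPS*, 2019. arXiv:1905.11830.

[11] N. Lahn, S. Raghvendra and K. Zhang. A push-relabel based additive approximation for optimal transport. arXiv:2203.03732.

[12] Q. Mérigot and B. Thibert. Optimal transport: discretization and algorithms. arXiv:2003.00855.

[13] K. Quanrud. Approximating optimal transport with linear programs. *SOSA*, 2019. arXiv:1810.05957.

[14] J. D. Walsh III and L. Dieci. A real-valued auction algorithm for optimal transport. arXiv:1705.06379.

[15] D. W. Zheng and M. Henzinger. Multiplicative auction algorithm for approximate maximum weight bipartite matching. arXiv:2301.09217.

## Supplement A: Proof of Lemma 2.1

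Taking $a'=f(b)$ in (F) shows that $q(a,b)\le y(b)+1$ whenever $\sigma(a,b)>0$. By definition, $q(a,b)\ge y(b)$ on every edge. Both $\sigma$ and $\sigma^*$ send exactly $s_b$ from each $b$, so
$$\sum_{a,b}\sigma(a,b)\,q(a,b)\ \le\ \sum_b s_b\,y(b)+U\ \le\ \sum_{a,b}\sigma^*(a,b)\,q(a,b)+U.$$
By (C), a node $a$ of positive price receives at least $d_a$ under $\sigma$, while it receives at most $d_a$ under $\sigma^*$. Hence
$$\sum_{a,b}\sigma(a,b)\,p(a)\ \ge\ \sum_{a,b}\sigma^*(a,b)\,p(a).$$
Since $q(a,b)-p(a)=\bar c(a,b)$, subtracting the second display from the first gives $\bar w(\sigma)\le\bar w(\sigma^*)+U$. ∎
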